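# EXACT RECOVERY OF SMOOTH BINARY IMAGES FROM FINITELY MANY X-RAYS BY A SPLIT FEASIBILITY PROBLEM AND ITS APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Binary tomography is often relaxed to a Split Feasibility Problem (SFP): find a function with values in $[0,1]$ that has the measured X-rays. We prove that this relaxation is exact for smooth objects and suitable directions. Let $d\ge2$, $k\ge20$ and $0<r\le1$. There is one set of $O(r^{-1-1/(k-2)})$ directions such that every compact set in the unit ball of $\mathbb R^d$ whose boundary is $C^k$ at scale $r$ is the only solution of the SFP given by its complete, noiseless X-rays. No convexity or connectedness is assumed. Fewer than $c/(r\log(2/r))$ directions never suffice. As an application, the inertial relaxed CQ algorithm converges in norm to the object.

## 1. Introduction.

The X-ray of an integrable function $u$ on $\mathbb R^d$ in the direction $v$ is $X_vu(x)=\int_{\mathbb R}u(x+tv)\,dt$, $x\in v^\perp$. Suppose that the X-rays of a set $E$ are known for $v$ in a finite set $\Theta$. This paper concerns the convex problem of finding $u$ such that

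$$0\le u\le1\qquad\text{and}\qquad X_vu=X_v1_E\quad(v\in\Theta). \tag{1}$$

This is a Split Feasibility Problem (SFP) in the sense of Censor and Elfving [2], so Byrne's CQ algorithm [1] and its variants apply to it. Gibali, Mai and Vinh [8] proposed an inertial self-adaptive variant. They used a pixel version of (1) to reconstruct an image of blood vessels from 15 projections. (Their extra bound on $\|u\|_1$ is redundant in (1), because one X-ray fixes $\int u$.) Their theorems give convergence to some solution. Whether this solution is the object depends on whether (1) has other solutions.

Lorentz [17] characterized the planar sets that are determined by two X-rays, and showed that no finite $\Theta$ determines all bounded measurable sets. Gardner and McMullen [7] proved that four suitable directions distinguish planar convex bodies *from one another*. Uniqueness in (1) holds for the additive sets of Fishburn et al. [4], and in particular for convex bodies that are filled by inscribed polygons with sides in $\Theta$ (Gardner [5], see also [6]). It also holds for planar sets $\{P\ge0\}$ with $P$ a polynomial of degree less than $|\Theta|$, since such sets are determined by their moments [14].

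For a general planar function, $m$ X-rays give reliable information only up to frequencies of order $m$ (Logan [16]). For pixel images there are average-case results and much numerical evidence that convex relaxations work [9, 11, 13, 19]. None of these results covers a general smooth object, such as a system of vessels.

**Question 1.** Does a fixed finite set of X-rays make (1) exact for every smooth object with no detail finer than $r$? How many X-rays are needed?

We answer the first part affirmatively, in every dimension $d\ge2$, for boundaries that are $C^k$ at scale $r$ (Definition 2.1) with $k\ge20$. The least number $m(r)$ of directions satisfies

$$\frac{c}{r\log(2/r)}\le m(r)\le C\,r^{-1-1/(k-2)}, \tag{2}$$

where $c,C>0$ depend only on $d$ and $k$ (Theorems 5.3 and 5.4). So the number of views is governed by the size of the finest detail, although the object is recovered with unlimited precision. Random slopes in coordinate planes work with high probability, at the cost of a logarithmic factor.

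The proof examines the convex hull of the support of $u-1_E$, an idea that goes back to Rényi's paper [20] on finite sets. A section of $\partial E$ has to follow this hull along an almost parabolic arc. Reflections along chords of the arc generate a dynamical system, and a variant of the inscribed polygons of [5] gives it a Lyapunov function. We must show that this function is constant. This follows if the system expands small intervals, and also if the arc is a conic. We prove that one of the two always happens.

That alternative is in the spirit of Dolgopyat and Krikorian [3]. We also adapt Livšic's construction of a coboundary [15] and Hörmander's $\bar\partial$ argument [10].

Section 2 contains definitions and standard facts. Section 3 constructs the directions, and Section 4 proves a local uniqueness theorem. Both bounds in (2) are proved in Section 5. Section 6 treats stability and the algorithm of [8].

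## 2. Preliminaries.

In Sections 2–4, the letters $c,C$ and the constants in $O(\cdot)$ are positive and absolute. Supports are essential supports. A set $A\subset\mathbb R$ is *$\eta$-dense* in $S$ if every point of $S$ is within $\eta$ of $A$. The planar direction $(1,a)$ is identified with its slope $a$, and $\lambda_a(x,y):=y-ax$.

**Definition 2.1.** Let $0<r\le1$. The class $\mathcal S_k(r)$ consists of the compact subsets $E$ of the closed unit ball of $\mathbb R^d$ with the following property. At each point of $\partial E$ there are orthonormal coordinates $(x',x_d)$, centered at that point, in which $E$ coincides with $\{x_d\ge g(x')\}$ on the cylinder $\{|x'|<r,\ |x_d|<r\}$. Here $g\in C^k$ and

$$g(0)=0,\qquad\nabla g(0)=0,\qquad\|D^jg\|\le r^{1-j}\quad(2\le j\le k).$$

After a dilation, every compact $C^k$ domain belongs to $\mathcal S_k(r)$ for some $r$.

**Definition 2.2.** The set $\Theta$ *determines* $E$ if every measurable $u$ that satisfies (1) almost everywhere equals $1_E$ almost everywhere. A *ghost* for $\Theta$ is an integrable function $h$ with compact support such that $X_vh=0$ for all $v\in\Theta$.

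A planar ghost has integral zero over every half-plane whose boundary has a direction in $\Theta$.

**Lemma 2.3.** ([18]) On a fixed compact interval, $\|w^{(j)}\|_\infty\le C_n\|w\|_\infty^{1-j/n}\|w\|_{C^n}^{j/n}$ for $0\le j\le n$.

**Lemma 2.4.** (Erdős–Turán, see [12]) For a probability measure $\pi$ on $\mathbb R/\mathbb Z$, an arc $J$ and an integer $H\ge1$,

$$\big|\pi(J)-|J|\big|\le C\Big(\frac1H+\sum_{l=1}^H\frac{|\hat\pi(l)|}{l}\Big).$$

We also need the conics near the parabola. For small $\theta\in\mathbb R^5$, the equation

$$y-x^2=\theta_1+\theta_2x+\theta_3y+\theta_4xy+\theta_5y^2$$

defines a graph $y=q_\theta(x)$ over $[-2,2]$, which depends smoothly on $\theta$, and

$$q_\theta(x)=x^2+\sum_{i=1}^5\theta_ix^{i-1}+O(|\theta|^2). \tag{3}$$

Let $p(t)$ be the parametrization of this graph by affine arc length, $t=\int_0^x(q_\theta''/2)^{1/3}$. Up to affine changes of the plane and of $t$, it is one of $(\cos t,\sin t)$, $(\cosh t,\sinh t)$, $(t,t^2)$. Hence the chord from $p(t)$ to $p(t')$ is parallel to $p'((t+t')/2)$. If $c_a/2$ is the parameter at which the tangent has slope $a$, then

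$$\lambda_a(p(t))=\lambda_a(p(c_a-t)). \tag{4}$$

The number $c_a$ is smooth in $(\theta,a)$. For $\theta=0$ we have $t=x$ and $c_a=a$.

## 3. Nonresonant directions.

**3.1. The construction.** Fix $\rho=10^{-2}$, $b=10^{-5}$, $\beta=4b$ and $\alpha=1/4000$. With the index $j$ taken modulo 3, put $(o_1,o_2,o_3)=(-1,0,1)$ and

$$Z_j=[o_j-\rho,o_j+\rho],\qquad m_j=o_j+o_{j+1},\qquad S_j=[m_j-b,m_j+b].$$

In each $S_j$ fix four disjoint closed intervals of positive length. A *$j$-quadruple* $a_1<\dots<a_4$ has one entry in each of them. For $a\in S_j$ put $\tau_a=c_a-m_j$. To a $j$-quadruple we attach the entire function

$$D(\omega)=\det\big[\,z_l,\ a_lz_l,\ 1,\ a_l\,\big]_{l=1}^4,\qquad z_l=e^{\mathrm i\omega\tau_{a_l}}. \tag{5}$$

It is a sum of six terms $\pm(a_1-a_2)(a_3-a_4)z_1z_2$, and so on. For small $\theta$ the exponents $\tau_{a_l}+\tau_{a_{l'}}$ lie in $[-\beta,\beta]$. The smallest and the largest of them are separated from the others. So there is an absolute constant $Y$ such that

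$$|D(\omega)|\ge c\,e^{-\beta|\operatorname{Im}\omega|}\qquad\text{for }|\operatorname{Im}\omega|\ge Y. \tag{6}$$

Fix an integer $N_0>26/\alpha$. A *pattern* consists of $N_0$ $j$-quadruples for each $j$. Let $\mathcal G$ be the set of differences $c_a-c_{a'}$, where $a,a'$ are entries of its 1-quadruples. Let $g_0=c_{a_2}-c_{a_1}$ for its first 1-quadruple.

**Lemma 3.1.** *There are absolute constants $R,c_0,\theta_0>0$ such that a pattern with independent, uniformly distributed entries has, with probability at least $1/2$, the following properties for all $|\theta|\le\theta_0$.*

1. *For each $j$ and each $\omega$ with $|\operatorname{Re}\omega|\ge R$ and $|\operatorname{Im}\omega|\le Y$, one of its $j$-quadruples satisfies $|D(\omega)|\ge c_0|\omega|^{-\alpha}$.*
2. *For every integer $l\ge1$, $\ \max_{g\in\mathcal G}|e^{2\pi\mathrm ilg/g_0}-1|\ge c_0l^{-\alpha}$.*

*Proof.* It is enough to prove that both properties hold almost surely, with constants that depend on the pattern.

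Fix a small $\theta$, and fix $\omega$ with $T\le|\operatorname{Re}\omega|\le2T$ and $|\operatorname{Im}\omega|\le Y$, where $T$ is large. Cut the range of each $a_l$ into pieces on which the argument of $z_l$ changes by an amount between $2\pi$ and $4\pi$. Condition on the pieces that contain $a_1,\dots,a_4$. Then $a_l$ and $|z_l|$ are constant up to $O(1/T)$. The arguments of the $z_l$ are independent and have bounded densities modulo $2\pi$.

Up to an error $O(1/T)$, $D$ is thus a polynomial in the variables $z_l/|z_l|$. It is affine in each variable, and the coefficient of the product of the first two has modulus at least $c$. For complex $A\ne0$ and $B$, the set $\{\phi\in[0,2\pi]:|Ae^{\mathrm i\phi}+B|\le s|A|\}$ has measure $O(s)$. Apply this to the coefficient of the first variable, and then to the polynomial itself. This gives

$$\Pr\big(|D(\omega)|\le2T^{-\alpha}\big)\le CT^{-\alpha/2}.$$

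Take a net with mesh $T^{-2}$ in $\theta$ and mesh $T^{-1}$ in $\omega$. It has $O(T^{13})$ points, and $D$ changes by $O(1/T)$ between neighboring points. The probability that, at some point of the net, all the $j$-quadruples have $|D|\le2T^{-\alpha}$ is $O(T^{13-\alpha N_0/2})$. This is summable over dyadic $T$, so the Borel–Cantelli lemma gives property 1.

The determinant (5) vanishes when $z_1=\dots=z_4$. Hence property 1 at $\omega=2\pi l/g_0$ gives property 2 for all large $l$, uniformly in $\theta$. At $\theta=0$, some ratio $g/g_0$ is almost surely irrational. The remaining finitely many $l$ are therefore covered by continuity, once $\theta_0$ is small enough. $\square$

A pattern with these two properties is called *nonresonant*.

**3.2. Two consequences of nonresonance.** Let $A$ be a finite set of slopes. Let $I_j$ be the interval of parameters $t$ for which $p(t)$ lies over $Z_j$, and let $I=I_1\cup I_2\cup I_3$. A *$\Delta$-move* from $t\in I_j$ to $t'\in I_{j+1}$ is a triple $(t,a,t')$ with

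$$a\in A\cap S_j,\qquad|t+t'-c_a|\le\Delta.$$

It is *exact* if $t+t'=c_a$. A *path* is a sequence of moves, each starting where the previous one ends.

**Lemma 3.2.** *Let $A$ contain a nonresonant pattern and be $b/10$-dense in $[-2,2]$. If $|\theta|$ and $\Delta>0$ are below absolute constants, then any point of $I$ can be joined to any point of $I$ by a path of at most $\Delta^{-1/1000}$ $\Delta$-moves. All the moves are exact except possibly one, which ends within $\rho/2$ of $o_1$.*

*Proof.* Let $t\in I_j$ and $|t-o_j|\ge2b$. Choose $a\in A$ such that $a-m_j$ has the sign of $t-o_j$ and has modulus in $[b/2,b]$. Then

$$|c_a-t-o_{j+1}|\le|t-o_j|-b/3. \tag{7}$$

The same holds for moves traced backwards. So, after a bounded number of exact moves at both ends, it remains to join two points $s,s'$ within $\rho/4$ of $o_1$.

Six exact moves with slopes $a,a_2,a_3,a',a_2,a_3$ translate a point by $c_{a'}-c_a$. Thus every translation in $\mathcal G$ is available within $\rho/2$ of $o_1$.

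Consider a sum of $N=\lceil\Delta^{-3\alpha}\rceil$ independent steps, each equal to $0$ with probability $1/2$ and otherwise uniform in $\mathcal G$. By property 2, the $l$-th Fourier coefficient of its law modulo $g_0$ has modulus at most $\exp(-cNl^{-2\alpha})$. Lemma 2.4, with $H$ a large multiple of $1/\Delta$, shows that some value of the sum is within $\Delta$ of $s'-s$ modulo $g_0$. Adding $O(N)$ steps $\pm g_0$ gives a sum within $\Delta$ of $s'-s$.

Order the steps as follows. While steps of both signs remain, take one that points towards $o_1$. After that the motion is monotone. The point then stays within $\rho/2$ of $o_1$. The last move absorbs the error, and the length is $O(\Delta^{-3\alpha})\le\Delta^{-4\alpha}$. $\square$

Replace each $z_l$ in (5) by the shift $T_{a_l}$, where $T_a\varphi(t)=\varphi(t+\tau_a)$. This gives a difference operator $\mathcal D$ with symbol $D$.

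**Lemma 3.3.** *Let $\mathcal D_1,\dots,\mathcal D_{N_0}$ belong to the $j$-quadruples of a nonresonant pattern, and let $|\theta|\le\theta_0$. Every $\varphi\in C^\infty[-5\beta,5\beta]$ satisfies*

$$|\varphi'(0)|\le C(\|\varphi\|_\infty+F),\qquad F:=\max_l\|\mathcal D_l\varphi\|_{C^3[-4\beta,4\beta]}.$$

*Proof.* Fix $\chi\in C_c^\infty(-4\beta,4\beta)$ with $\chi=1$ on $[-3\beta,3\beta]$. Then

$$\mathcal D_l(\chi\varphi)=\chi\,\mathcal D_l\varphi+B_l+B_l^+,$$

where $B_l$ is supported in $[-5\beta,-2\beta]$ and $B_l^+$ in $[2\beta,5\beta]$. Both are smooth and of size $O(\|\varphi\|_\infty)$.

Write $\hat B(\omega)=\int B(t)e^{-\mathrm i\omega t}dt$. By (6), the integral of $\omega\hat B_1^+/D_1$ over $\operatorname{Im}\omega=-Y$ is zero, as one sees by moving the line downwards. Likewise the integral of $\omega\hat B_1/D_1$ over $\operatorname{Im}\omega=Y$ is zero. Fourier inversion on the lower line therefore gives

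$$2\pi\varphi'(0)=\Big(\int_{\operatorname{Im}\omega=-Y}-\int_{\operatorname{Im}\omega=Y}\Big)\frac{\mathrm i\omega\hat B_1}{D_1}\,d\omega+O(F). \tag{8}$$

The parts with $|\operatorname{Re}\omega|\le R$ contribute $O(\|\varphi\|_\infty)$.

The operators commute. So $\mathcal D_nB_l-\mathcal D_lB_n$ equals $\mathcal D_l(\chi\mathcal D_n\varphi)-\mathcal D_n(\chi\mathcal D_l\varphi)$ for $t<0$, and it vanishes for $t>-\beta$. Its transform $R_{nl}=D_n\hat B_l-D_l\hat B_n$ is therefore $O(F|\omega|^{-3})$ for $|\operatorname{Im}\omega|\le Y$.

On the two half-strips $|\operatorname{Re}\omega|\ge R$, $|\operatorname{Im}\omega|\le Y$, put

$$G_l=\overline{D_l}\Big/\sum_n|D_n|^2,\qquad\Phi=\sum_lG_l\hat B_l.$$

Property 1 gives $G_l=O(|\omega|^\alpha)$ and $\bar\partial G_l=O(|\omega|^{2\alpha})$. Since $\sum_lG_lD_l=1$,

$$\hat B_l=D_l\Phi+\sum_nG_nR_{nl},\qquad\bar\partial\Phi=\sum_{n,l}(\bar\partial G_l)G_nR_{nl}=O(F|\omega|^{3\alpha-3}).$$

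By the first identity, replacing $\hat B_1/D_1$ by $\Phi$ in the remaining parts of (8) costs $O(F)$. Apply Green's formula to $\omega\Phi$ on each half-strip. The area integral is $O(F)$, and the vertical side contributes $O(\|\varphi\|_\infty)$. There is no contribution from infinity, because each $\hat B_l$ decays rapidly. $\square$

## 4. Local uniqueness theorem.

In this section $\eta>0$ is small and we assume the following.

- **(A1)** The finite set $A$ contains a nonresonant pattern and is $\eta$-dense in $[-2,2]$.
- **(A2)** The function $\gamma$ satisfies $\|\gamma-x^2\|_{C^{20}[-2,2]}\le\eta$.
- **(A3)** The function $h$ is a planar ghost for $A$, supported in $\{y\ge\min(x^2,\tfrac32|x|)-\eta\}$, and $(y-\gamma(x))\,h(x,y)\ge0$ on $[-2,2]^2$.

Let $a\in S_j$, and let $x$ be within $3\rho$ of $o_j$ or $o_{j+1}$. The line of slope $a$ through $(x,\gamma(x))$ meets the strictly convex graph of $\gamma$ in exactly one other point. Its abscissa is $\sigma_a(x)=a-x+O(\eta)$.

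For $|x-o_1|\le2\rho$, consider the line of slope $-1/2$ through $(x,\gamma(x))$. Let $G_x$ be the indicator of the points below this line whose abscissa is less than $-1/2$. The function

$$M(x):=\int hG_x$$

is continuous.

**Lemma 4.1.** *Let $a_j\in A\cap S_j$ and $x_{j+1}=\sigma_{a_j}(x_j)$ for $j=1,2,3$. If $|x_j-o_j|\le2\rho$ for $j=1,\dots,4$, then $M(x_4)\le M(x_1)$. Moreover, if $M$ is constant on $Z_1$, then $h=0$ almost everywhere on $\{y<10^{-6}\}$.*

*Proof.* Let $H_j$ be the indicator of the half-plane below the line through the points of the graph over $x_j$ and $x_{j+1}$. These three lines are close to $y=-x$, $y=x$ and $y=1$. Put

$$F=H_3-H_1-H_2+G_{x_1}-G_{x_4}.$$

On the support of $h$, all five terms vanish outside $[-2,2]^2$. We claim that, on this support, $F\ge0$ above the graph and $F\le0$ below it.

Where $x<-1/2$, we have $H_2=0$ and $F=(H_3-G_{x_4})+(G_{x_1}-H_1)$. Each bracket compares two lines through one point of the graph. It equals $1$ on a wedge above the graph, $-1$ on the opposite wedge below the graph, and $0$ elsewhere.

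Where $x\ge-1/2$, we have $F=H_3-H_1-H_2$. Above the graph, at most one of $H_1,H_2$ equals $1$, and if one does, then $H_3=1$. Below the graph, $H_1=1$ for $x\le x_2$, $H_2=1$ for $x_2\le x\le x_3$, and $H_2\ge H_3$ for $x\ge x_3$. This proves the claim.

Since $\int hH_j=0$, it follows that

$$M(x_1)-M(x_4)=\int|h|\,|F|\ge0.$$

Suppose that $M$ is constant on $Z_1$. If $|x_1-o_1|\le\rho/2$, then $x_4\in Z_1$, so $hF=0$. Now $|F|=1$ on the double cone

$$\{|y-\gamma(x_2)|>2|x-x_2|,\ |y|<1/2\},$$

and $x_2$ can be any point of $[-\rho/4,\rho/4]$. Hence $h=0$ on $\{|x|<\rho/4,\ |y|<1/2\}$. The support condition in (A3) finishes the proof. $\square$

Let $Z=Z_1\cup Z_2\cup Z_3$. By (3) and the implicit function theorem, there is $\theta=O(\eta)$ such that $w:=\gamma-q_\theta$ is orthogonal in $L^2(Z)$ to all polynomials of degree at most 4. Fix this conic and put

$$\mu=\|w\|_{C^2(Z)}=O(\eta).$$

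We have $\|w\|_{C^{20}[-2,2]}\le1$, so Lemma 2.3 gives

$$\max_Z|w|\ge c\mu^{10/9}. \tag{9}$$

Applied to $w''$, it also gives $|w^{(2+i)}|\le C\mu^{1-i/18}$ on $Z$ for $0\le i\le18$. By Taylor's formula, the $C^2$ norm of $w$ is $O(\mu)$ on the $\mu^{1/18}$-neighborhood of $Z$.

From now on we express $w$, $M$ and $\sigma_a$ in the parameter $t$. Put $\Lambda_a=\lambda_a\circ p$. The map $\sigma_a$ preserves $\Lambda_a+w$, and $|\Lambda_a'|\ge1/2$ near $I_j\cup I_{j+1}$ for $a\in S_j$. Thus (4) and implicit differentiation give

$$\sigma_a(t)=c_a-t+\nu_a(t),\qquad|\nu_a|+|\nu_a'|+|\nu_a''|\le C\mu, \tag{10}$$

whenever $t$ and $c_a-t$ are within $\mu^{1/3}$ of $I_j$ and $I_{j+1}$, in either order.

If $\mu>0$, a *move* will mean a $\mu$-move, and we put $L=\mu^{-1/1000}$. The *weight* of the move $(t,a,t')$ is $\log|\sigma_a'(t)|=O(\mu)$. The weight of a path is the sum of the weights of its moves.

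**Lemma 4.2.** *Suppose that $M$ is not constant on $I_1$. Then $\mu>0$, and every path of length at most $\mu^{-1/2}$ has weight $O(L\mu)$.*

*Proof.* If $\mu=0$, exact moves agree with the maps $\sigma_a$. Take $t,t'\in I_1$ and a small $\Delta$. Lemmas 3.2 and 4.1 give $s,s'\in I_1$ with $|s-s'|\le\Delta$, $M(s)\le M(t)$ and $M(t')\le M(s')$. By continuity $M(t')\le M(t)$, so $M$ is constant. Hence $\mu>0$.

Consider a path of length $n\le2\mu^{-1/2}$ from $t_0\in I_1$ to $t_n\in I_1$. Let $W$ be the composition of the corresponding maps $\sigma_a$, and let $|t-t_0|\le\mu^{1/2}$. By (10) and induction, the $i$-th image of $t$ is within $|t-t_0|+Ci\mu=O(\mu^{1/2})$ of the $i$-th point of the path. Therefore

$$\log|W'(t)|=\text{weight}+O(n\mu^{3/2})=\text{weight}+O(\mu),\qquad M(W(t))\le M(t). \tag{11}$$

The same estimates hold for $W^{-1}$ near $t_n$, with the opposite weight and the opposite inequality.

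Suppose that a path $\pi$ of length at most $\mu^{-1/2}$ has weight greater than $C_1L\mu$, where $C_1$ is large. Let $\ell>\min_{I_1}M$, and let $J\subset I_1$ be an interval of positive length on which $M<\ell$. By Lemma 3.2, we can extend $\pi$ at both ends to a path from a point of $J$ to $o_1$. This changes the weight by $O(L\mu)$.

If $|J|<\mu^{1/2}$, then (11) shows that $W(J)\subset I_1$ is an interval of length at least $e^\mu|J|$ on which $M<\ell$. After finitely many repetitions we obtain such an interval of length $\mu^{1/2}$.

Join its midpoint to any $t\in I_1$ by a path of length at most $L$. The image of the interval has its endpoints at distance at least $\mu^{1/2}/4$ from the image of the midpoint, which is within $O(L\mu)$ of $t$. So the image contains $t$, and $M(t)<\ell$. Since $\ell>\min_{I_1}M$ was arbitrary, $M$ is constant, a contradiction.

If the weight is less than $-C_1L\mu$, apply the same argument to the maps $W^{-1}$ and to intervals on which $M>\ell$, where $\ell<\max_{I_1}M$. $\square$

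**Lemma 4.3.** *Suppose that $M$ is not constant on $I_1$. Then there are numbers $e_a$ and an $O(L\mu)$-Lipschitz function $\Psi$ on each $I_j$ such that $\xi:=(0,w)+\Psi p'$ satisfies*

$$\lambda_a\big(\xi(t)-\xi(t')\big)+e_a\Lambda_a'(t)=O(\mu^{1.498}) \tag{12}$$

*for every exact move $(t,a,t')$. The function $\Psi$ vanishes at the left endpoint of each $I_j$ and at the right endpoint of $I_1$.*

*Proof.* A closed path of length at most $2L+1$ can be repeated $c\mu^{-1/2}/L$ times within the length allowed in Lemma 4.2. So its weight is $O(L^2\mu^{3/2})=O(\mu^{1.498})$.

Let $\psi(t)$ be the largest weight of a path of length at most $L$ from $o_1$ to $t$. This function is defined on $I$ by Lemma 3.2. It is upper semicontinuous and is $O(L\mu)$.

Let $(t,a,t')$ be an exact move. We have two paths from $o_1$ to $t'$: the one defining $\psi(t')$, and the one defining $\psi(t)$ followed by the move. Close both by the same path from $t'$ to $o_1$. This gives

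$$\psi(t')-\psi(t)=\log|\sigma_a'(t)|+O(\mu^{1.498})=-\nu_a'(t)+O(\mu^{1.498}).$$

Subtract a constant from $\psi$ so that $\int_{I_1}\psi=0$. On each $I_j$, let $\Psi$ be the primitive of $\psi$ that vanishes at the left endpoint. Integration over the interval $I_j\cap(c_a-I_{j+1})$ gives

$$\nu_a(t)=\Psi(t)+\Psi(t')+e_a+O(\mu^{1.498}).$$

On the other hand, the invariance of $\Lambda_a+w$ and (4) give

$$w(t)-w(t')=\Lambda_a'(t')\nu_a(t)+O(\mu^2),\qquad\Lambda_a'(t')=-\Lambda_a'(t).$$

Substituting the expression for $\nu_a$ yields (12). $\square$

**Theorem 4.4.** *There is an absolute constant $\eta_0>0$ such that (A1)–(A3) with $\eta\le\eta_0$ imply that $h=0$ almost everywhere on $\{y<10^{-6}\}$.*

*Proof.* Otherwise there are counterexamples with $\eta\to0$. By Lemma 4.1, $M$ is not constant on $I_1$ in any of them, so Lemma 4.3 applies. Put $N=\max_I|\xi|$. Since $w=\xi_2-q_\theta'\xi_1$, (9) and (12) give

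$$N\ge c\mu^{10/9},\qquad e_a=O(N).$$

*Step 1: compactness.* Take a $j$-quadruple. Put $t=v+\tau_a$ in (12), so that $t'=m_j-v$. For $|v-o_j|\le3\rho/4$ we obtain four equations

$$T_a\xi_2(v)-aT_a\xi_1(v)-\xi_2(m_j-v)+a\xi_1(m_j-v)=-e_aT_a\Lambda_a'(v)+O(\mu^{1.498}).$$

The shifts commute, so Cramer's rule applies. It shows that $\mathcal D\xi_1$ and $\mathcal D\xi_2$ are each the sum of a function of $C^3$ norm $O(N)$ and an error $O(\mu^{1.498})$.

Let $\tilde\xi$ be a mollification of $\xi$ at scale $\mu^{1/8}$. On the relevant intervals,

$$|\xi-\tilde\xi|=O(L\mu^{9/8})=O(\mu^{1.124})=o(N),\qquad\|\mathcal D\tilde\xi\|_{C^3}=O(N+\mu^{1.123})=O(N).$$

By Lemma 3.3, $|\tilde\xi'|=O(N)$ within $\rho/2$ of $o_j$. On these central intervals, $\xi/N$ is therefore within $o(1)$ of a uniformly Lipschitz function.

This property extends to all of $I$. Indeed, on either side of $o_j$ choose two slopes that satisfy (7) and differ by at least $b/4$. The two equations (12) express $\xi(t)$ through values of $\xi$ that are closer to $o_{j+1}$ than $t$ is to $o_j$, by at least $b/3$. A bounded number of such steps covers $I$.

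Thus a subsequence of $\xi/N$ converges uniformly to a continuous function $(U,V)$ on $Z$, with $\max_Z|(U,V)|=1$.

*Step 2: the limit is zero.* In the limit the conic is the parabola, $c_a=a$, and the slopes fill $S_j$. Write $U_j,V_j$ for the restrictions to $Z_j$. Equation (12) becomes

$$V_j(t)-V_{j+1}(t')-(t+t')\big(U_j(t)-U_{j+1}(t')\big)+(t-t')\,e(t+t')=0. \tag{13}$$

It holds on the connected band $t\in Z_j$, $t'\in Z_{j+1}$, $t+t'\in S_j$. The function $e$ is continuous, because $t\ne t'$ on the band.

Applying $\partial_t\partial_{t'}$ in the sense of distributions gives

$$U_j'(t)-U_{j+1}'(t')=(t-t')\,e''(t+t').$$

Applying it again gives $e''''=0$. Hence $e$, $U_j$ and $U_{j+1}$ are polynomials of degree at most 3. By (13), $V_j$ and $V_{j+1}$ are polynomials of degree at most 4, and (13) holds for all real $t,t'$.

Setting $t=t'$ shows that $V_j-2tU_j$ is the same polynomial for all $j$. It is the limit of $w/N$, so it is orthogonal to itself in $L^2(Z)$. Hence $V=2tU$.

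Now (13) reduces to $U_j(t)+U_{j+1}(t')+e(t+t')=0$. So the $U_j$ are affine and have a common slope. Since $U$ is the limit of $\Psi/N$, it vanishes at both endpoints of $Z_1$ and at the left endpoint of each $Z_j$. Therefore $U=V=0$, a contradiction. $\square$

## 5. Exact recovery theorem.

**5.1. The upper bound.** Fix $\varepsilon=\min(\eta_0,10^{-4})$. For an integer $n\ge4$ put $\delta=\varepsilon/n$. A finite set $\Sigma\subset[-3,3]$ is *$n$-admissible* if it is $\delta/4$-dense in $[-2,2]$ and $n\Sigma-j$ contains a nonresonant pattern for every integer $|j|\le2n$.

**Lemma 5.1.** *There are $n$-admissible sets with $O(n)$ elements. For a suitable absolute $C$, a set of $\lceil Cn\log n\rceil$ independent uniform points of $[-3,3]$ is $n$-admissible with probability at least $1-1/n$.*

*Proof.* For the first claim, take a grid together with the copies $(j+A_0)/n$ of one nonresonant pattern $A_0$.

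For the second claim we use the Chernoff bound. With probability at least $1-1/(2n)$, the set is $\delta/4$-dense and, for each $j$, the set $n\Sigma-j$ has at least $4N_0\lceil\log_2n\rceil$ points in each of the twelve intervals fixed in Section 3.1. Given the counts, these points form $4\lceil\log_2n\rceil$ independent random patterns. By Lemma 3.1, all of them fail with probability at most $n^{-4}$. A union bound over $j$ ends the proof. $\square$

For each integer $i$ with $|i\delta|\le2$, mark an element of $\Sigma$ within $\delta/4$ of $i\delta$. Consecutive marked slopes differ by between $\delta/2$ and $3\delta/2$.

For a nonzero planar ghost $h$, let $H$ be the convex hull of its support. The *face* of slope $s$ is the set where $\lambda_s$ attains its minimum on $H$.

**Proposition 5.2.** *For each $k\ge20$ there is an integer $K$ with the following property. Let $C_0\ge1$ and $0<r\le1$. Let $\Sigma$ be $n$-admissible, where $n\ge C(k,C_0)\,r^{-(k-1)/(k-2)}$, and let $s_0<\dots<s_K$ be consecutive marked slopes in $[-3/2,3/2]$. Then no nonzero ghost $h$ for $\Sigma\cap[s_0,s_K]$ satisfies both of the following conditions for some $z\in\mathbb R^2$.*

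1. *The faces of slopes $s_0,\dots,s_K$ lie in the disc $B(z,C_0K\delta)$.*
2. *On $B(z,r/C_0)$ we have $hf\ge0$, where $f\in C^k$, $|\nabla f|\ge1/C_0$ and $\|D^jf\|\le C_0r^{1-j}$ for $1\le j\le k$.*

*Proof.* Suppose that $h$ exists, and put $\Gamma=\{f=0\}$. The constants $c_k,C_k$ below depend only on $k$, and $C'$ may also depend on $C_0$. We choose $K$ first and $C(k,C_0)$ afterwards. In particular $K\delta$ is much smaller than $r$.

*Step 1: each face meets $\Gamma$.* Otherwise $f$ has a fixed sign near the face. Then $h$ has a fixed sign on a thin slab $H\cap\{\lambda_{s_i}<\min_H\lambda_{s_i}+t\}$. Its integral over this slab is zero, so $h$ vanishes there. This contradicts the definition of $H$.

Choose $p_i=(x_i,y_i)\in\Gamma$ in the face of slope $s_i$. For $i<i'$, convexity of $H$ gives

$$x_i\le x_{i'},\qquad s_i(x_{i'}-x_i)\le y_{i'}-y_i\le s_{i'}(x_{i'}-x_i). \tag{14}$$

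*Step 2: $x_i<x_{i+5}$.* Otherwise $p_i=p_{i+5}$, and the four faces in between equal $\{p_i\}$. At most one of their slopes is tangent to $\Gamma$ at $p_i$. So for two of them the functions $\lambda_s-\lambda_s(p_i)$, which we call $\ell_1$ and $\ell_2$, have nonzero derivatives of the same sign along $\Gamma$ at $p_i$.

Near $p_i$, the curve $\Gamma$ is a graph $\ell_2=g(\ell_1)$ with $g$ strictly increasing and $g(0)=0$. For small $t>0$, the sets $H\cap\{\ell_1<t\}$ and $H\cap\{\ell_2<g(t)\}$ are close to $p_i$, and

$$\int h\,\big(1_{\{\ell_1<t\}}-1_{\{\ell_2<g(t)\}}\big)=0.$$

The bracket is nonnegative on one side of $\Gamma$ and nonpositive on the other. Hence $h=0$ wherever the bracket is nonzero.

As $t$ runs through small positive rationals, these sets cover almost all points of $H\subset\{\ell_1,\ell_2\ge0\}$ near $p_i$. But $p_i$ is an extreme point of $H$, so it lies in the support of $h$. This is a contradiction.

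*Step 3: a convex arc.* By Rolle's theorem, $\nabla f$ is orthogonal to the chord $p_0p_K$ at some point of that chord. The slope of the chord is in $[-3/2,3/2]$. So, in the disc of radius $r/C'$ about $z$, the curve $\Gamma$ is a graph $y=\gamma(x)$ with $|\gamma^{(k)}|\le C'r^{1-k}$. Replacing $h$ by $-h$ if needed, we have $(y-\gamma(x))h\ge0$ there.

By (14) and Step 2, there are points $\zeta_i\in(x_i,x_{i+5})$ with $\gamma'(\zeta_i)\in[s_i,s_{i+5}]$. Put

$$J=[x_0,x_K],\qquad\tau=K\delta/(8k),\qquad\kappa=\tau/|J|.$$

Let $P$ be the Taylor polynomial of $\gamma''$ of degree $k-3$ at $x_0$. We have $|J|\le2C_0K\delta$, and $r^{1-k}(K\delta)^{k-2}$ is as small as we wish. Therefore

$$|(\gamma''-P)^{(j)}|\le C'r^{1-k}|J|^{k-2-j}\le\frac{\kappa}{10}|J|^{-j}\quad\text{on }J,\qquad0\le j\le k-2. \tag{15}$$

Split $J$ into at most $k-2$ closed intervals, on each of which $P\ge\kappa/2$ or $P\le\kappa/2$. For large $K$, one of them contains $[x_{i_1},x_{i_2}]$ with $i_2-i_1\ge K/k$. Put $J'=[\zeta_{i_1},\zeta_{i_2-5}]$.

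Across $J'$, the derivative $\gamma'$ increases by at least $(K/k-10)\delta/2\ge\tau$. So $\gamma''\ge\kappa$ somewhere in $J'$. By (15), the case $P\ge\kappa/2$ holds, and

$$0<P/2\le\gamma''\le2P\qquad\text{on }[x_{i_1},x_{i_2}].$$

In particular, $\gamma'(J')\subset[s_{i_1},s_{i_2}]$.

*Step 4: an almost parabolic arc.* Put $\kappa'=\max_{J'}P\ge\tau/(2|J'|)$. All norms on the polynomials of degree at most $k-3$ are equivalent. Together with (15), this gives

$$|\gamma^{(2+j)}|\le C_k\kappa'|J'|^{-j}\quad\text{on }J',\qquad0\le j\le k-2.$$

It also gives a subinterval of $J'$ of length $c_k|J'|$ on which $\gamma''\ge c_k\kappa'$.

Across the middle third of this subinterval, $\gamma'$ increases by at least $c_kK\varepsilon/n$. For large $K$, the middle third therefore contains a point $x_*$ with $\gamma'(x_*)=j_*/n$, where $j_*$ is an integer. Put

$$v=\frac{2}{n\gamma''(x_*)}\le\frac{C_k|J'|}{K\varepsilon},\qquad\tilde x=\frac{x-x_*}{v},\qquad\tilde y=\frac nv\big(y-\gamma(x_*)-\gamma'(x_*)(x-x_*)\big).$$

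In these coordinates a slope $s$ becomes $ns-j_*$. The graph becomes $\tilde y=\tilde\gamma(\tilde x)$, where $\tilde\gamma(0)=\tilde\gamma'(0)=0$, $\tilde\gamma''(0)=2$ and $|\tilde\gamma^{(2+j)}|\le C_k(v/|J'|)^j$ on $[-3,3]$. Hence

$$\|\tilde\gamma-\tilde x^2\|_{C^{20}[-3,3]}\le C_k/(K\varepsilon).$$

So (A2) holds with $\eta=\eta_0$ for large $K$. The set $A=(n\Sigma-j_*)\cap[-2,2]$ satisfies (A1). It comes from slopes in $\gamma'(J')$, so $h$ is a ghost for $A$.

Consider a marked slope $s_i$ whose new value $a$ lies in $[-5,5]$. Then $i_1\le i\le i_2$, so the supporting line of $H$ with this slope passes through a point of the convex arc. It therefore lies on or above the tangent of the same slope, and

$$H\subset\{\tilde y\ge a\tilde x-a^2/4-C_k/(K\varepsilon)\}.$$

These values $a$ have gaps of at most $3\varepsilon/2$. For $|\tilde x|\le2$ choose $a$ nearest to $2\tilde x$, and otherwise choose $a$ nearest to $\pm4$. This gives the support condition in (A3). The sign condition holds by Step 3, because the square $[-2,2]^2$ corresponds to a set within $O(|J|)$ of $p_0$.

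Theorem 4.4 now gives $H\subset\{\tilde y\ge10^{-6}\}$. Choose $i$ with $|ns_i-j_*|\le\varepsilon$. Since $\zeta_{i-5}<x_i<\zeta_i$, the slope of $\tilde\gamma$ at $p_i$ is at most $9\varepsilon$ in modulus. So the point $p_i\in H$ has $\tilde y\le30\varepsilon^2<10^{-6}$, a contradiction. $\square$

Choose $\lceil d/2\rceil$ pairs $\{i,i'\}$ of distinct indices that cover $\{1,\dots,d\}$. Let $\Theta(\Sigma)$ consist of the directions

$$\mathbf e_i+s\,\mathbf e_{i'}\quad\text{and}\quad\mathbf e_{i'}+s\,\mathbf e_i\qquad(s\in\Sigma)$$

for these pairs, where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis.

**Theorem 5.3.** *Let $d\ge2$ and $k\ge20$. There is $C=C(d,k)$ such that, if $0<r\le1$ and $\Sigma$ is $n$-admissible with $n\ge Cr^{-1-1/(k-2)}$, then $\Theta(\Sigma)$ determines every $E\in\mathcal S_k(r)$. In particular, one set of $O_{d,k}(r^{-1-1/(k-2)})$ directions determines all these sets.*

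*Proof.* Let $u$ solve (1), and suppose that $h=u-1_E\ne0$. By Tonelli's theorem, $u$ is integrable. Its X-rays in two nearly orthogonal directions confine its support to the ball of radius 2. So $h$ is a ghost, with $h\le0$ on $E$ and $h\ge0$ off $E$.

Let $z$ be a point of the support of $h$ that is farthest from the origin. We define a function $f$ with $hf\ge0$ on $B(z,r/4)$. If this ball misses $\partial E$, take $f(x)=\pm(x_1-z_1+r)$. Otherwise take $f=g(x')-x_d$, in the coordinates of Definition 2.1 at a nearest boundary point.

In both cases $|\nabla f|\ge1$ and $\|D^2f\|\le1/r$. Hence, in the standard coordinates, some partial derivative satisfies $|\partial_if|\ge1/(2\sqrt d)$ on $B(z,r/(4\sqrt d))$. Choose a pair that contains $i$, and slice $\mathbb R^d$ by planes parallel to the corresponding coordinate plane.

By Fubini's theorem, almost every slice of $h$ is a planar ghost and inherits the sign condition. There are such slices whose support contains a point $z'$ arbitrarily close to $z$. In the coordinates of the slice, the support lies in a disc of radius $R'\le2$ about the origin, and $R'^2-|z'|^2$ is arbitrarily small.

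We may interchange the two coordinates and change both their signs. So we may assume that $z'$ is a nonnegative multiple of $(s,-1)$, where $|s|\le1$. Take $K+1$ consecutive marked slopes within $2K\delta$ of $s$.

The face of each of these slopes lies in the cap of the disc cut off by the line of that slope through $z'$. This cap has diameter at most

$$2\sqrt{R'^2-|z'|^2\cos^2(2K\delta)}\le2\sqrt{R'^2-|z'|^2}+8K\delta\le9K\delta.$$

So the slice satisfies both conditions of Proposition 5.2 at $z'$, with $C_0$ depending only on $d$. This is a contradiction. The count of directions follows from Lemma 5.1. $\square$

**Remark 1.** In the plane, the slopes of $\Sigma$ in any fixed subinterval of $[-1,1]$ of positive length suffice, with $C$ depending also on that interval. Indeed, two of these slopes bound the support of $u$, and the faces occur in order along the boundary of $H$, whose length is bounded. So some run of $K+1$ consecutive faces has diameter $O(K\delta)$, and Proposition 5.2 applies.

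**Remark 2.** Density of the directions is not enough. For the $m$ equally spaced angles $j\pi/m$, the two sets with polar boundaries $\frac12\pm t\sin2m\phi$ have the same X-rays, by reflection symmetry. For small $t$ both are arbitrarily close to a disc in $C^k$. This is the smooth form of the classical example in [7].

**5.2. The lower bound.** The next proof uses the classical switching construction [17], with the steps scaled so that the signs form parallel layers.

**Theorem 5.4.** *Let $d\ge2$, $k\ge2$ and $0<r\le1$. If $m$ directions determine every set in $\mathcal S_k(r)$, then $m\ge c/(r\log(2/r))$, where $c=c(d,k)>0$.*

*Proof.* In this proof the constants depend on $d$ and $k$. Let $v_1,\dots,v_m$ be unit vectors, and let $e$ be a uniformly random unit vector. Then $\Pr(|\langle e,v_i\rangle|\le t)\le Ct$.

With probability at least $3/4$, all the numbers $|\langle e,v_i\rangle|^{-1}$ are at most $Cm$. When truncated at this level, each has expectation $O(\log2m)$. So some $e$ satisfies

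$$\sum_i|\langle e,v_i\rangle|^{-1}\le Cm\log2m.$$

Put $\tau=c/(m\log2m)$ with $c$ small. For $S\subset\{1,\dots,m\}$ put $z_S=\tau\sum_{i\in S}v_i/\langle e,v_i\rangle$. Then $|z_S|\le1/4$ and $\langle e,z_S\rangle=\tau|S|$. Define

$$h=\sum_S(-1)^{|S|}\,1_{B(z_S,\tau/10)}.$$

Pairing each $S$ that omits $i$ with $S\cup\{i\}$ shows that $X_{v_i}h=0$. Also $h\ne0$, since the ball for $S=\emptyset$ meets no other ball.

For each odd $j\le m$, take the plate of thickness $\tau/2$ and radius $1/2$ that is orthogonal to $e$ and centered at $j\tau e$. Round its rim smoothly at scale $\tau$. The union $E$ of the plates belongs to $\mathcal S_k(c'\tau)$.

The set $E$ contains the balls with $|S|$ odd and misses the others. So $1_E+2^{-m}h$ is a second solution of (1). The classes $\mathcal S_k(r)$ increase as $r$ decreases, so the hypothesis forces $c'\tau<r$. This gives the bound. $\square$

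## 6. Applications.

In this section $E\in\mathcal S_k(r)$ and $\Theta=\Theta(\Sigma)$ satisfy the assumptions of Theorem 5.3, and $B$ is the unit ball.

**6.1. Noise and discretization.**

**Corollary 6.1.** *Let $u_l:B\to[0,1]$ be measurable. If $X_vu_l\to X_v1_E$ in the sense of distributions for each $v\in\Theta$, then $u_l\to1_E$ in $L^2(B)$.*

*Proof.* Every weak cluster point in $L^2(B)$ solves (1), so it equals $1_E$. Hence $u_l\rightharpoonup1_E$, and

$$\|u_l-1_E\|_2^2\le\|u_l-1_E\|_1=\langle1-2\cdot1_E,\ u_l-1_E\rangle\to0.\qquad\square$$

Thus, if the pixel size, the detector spacing and the noise tend to zero and the box-constrained reconstructions fit the data in the limit, then these reconstructions converge to $1_E$. The number of views does not have to grow.

**6.2. The relaxed CQ algorithm.** In the notation of [8], take

$$H_1=L^2(B),\qquad Au=(X_vu)_{v\in\Theta},\qquad C=\{u:0\le u\le1\},\qquad Q=\{A1_E\}.$$

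The operator $A$ is bounded into the product of the spaces $L^2(v^\perp)$. Describe $C$ and $Q$ as the zero sublevel sets of their distance functions.

**Corollary 6.2.** *Let the relaxation parameters satisfy $\liminf_l\rho_l(4-\rho_l)>0$. Then every infinite sequence $\{x^l\}$ generated by Algorithm 1 of [8] for this problem converges to $1_E$ in the norm of $L^2(B)$.*

*Proof.* By Theorem 5.3, the solution set is $\{1_E\}$. So $x^l\rightharpoonup1_E$ by [8, Theorem 3.3]. Formulas (57), (67) and (68) in the proof of that theorem give $\operatorname{dist}(x^l,C)\to0$. Corollary 6.1, applied to $P_Cx^l$, finishes the proof. $\square$

## Conclusions.

For boundaries that are $C^k$ at scale $r$, with $k\ge20$, the box relaxation of binary tomography is exact with one fixed finite set of directions. In every dimension, the exponent of $1/r$ in the least number of directions lies between $1$ and $1+1/(k-2)$.

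Some matters are left open. We do not close the gap in (2) for fixed $k$, and we do not treat corners or boundaries with fewer than 20 derivatives. The constant in the upper bound comes partly from a compactness argument and is not explicit. Corollary 6.1 gives no rate. Finally, the results concern the continuous model, so they do not certify a given finite pixel experiment.

## REFERENCES

[1] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems*, 18 (2002), 441–453.

[2] Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms*, 8 (1994), 221–239.

[3] D. Dolgopyat and R. Krikorian, On simultaneous linearization of diffeomorphisms of the sphere, *Duke Math. J.*, 136 (2007), 475–505.

[4] P. C. Fishburn, J. C. Lagarias, J. A. Reeds and L. A. Shepp, Sets uniquely determined by projections on axes I. Continuous case, *SIAM J. Appl. Math.*, 50 (1990), 288–306.

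[5] R. J. Gardner, Sets determined by finitely many X-rays, *Geom. Dedicata*, 43 (1992), 1–16.

[6] R. J. Gardner, *Geometric Tomography*, 2nd edition, Cambridge University Press, 2006.

[7] R. J. Gardner and P. McMullen, On Hammer's X-ray problem, *J. London Math. Soc. (2)*, 21 (1980), 171–175.

[8] A. Gibali, D. T. Mai and N. T. Vinh, A new relaxed CQ algorithm for solving split feasibility problems in Hilbert spaces and its applications, *J. Ind. Manag. Optim.*, 15 (2019), 963–984.

[9] E. Gouillart, F. Krzakala, M. Mézard and L. Zdeborová, Belief propagation reconstruction for discrete tomography, arXiv:1211.2379.

[10] L. Hörmander, Generators for some rings of analytic functions, *Bull. Amer. Math. Soc.*, 73 (1967), 943–949.

[11] A. Kadu and T. van Leeuwen, A convex formulation for binary tomography, arXiv:1807.09196.

[12] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, 1974.

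[13] J. Kuske and S. Petra, Performance bounds for co-/sparse box constrained signal recovery, arXiv:1812.10471.

[14] J. B. Lasserre and M. Putinar, Algebraic-exponential data recovery from moments, *Discrete Comput. Geom.*, 54 (2015), 993–1012.

[15] A. N. Livšic, Homology properties of Y-systems, *Math. Notes*, 10 (1971), 758–763.

[16] B. F. Logan, The uncertainty principle in reconstructing functions from projections, *Duke Math. J.*, 42 (1975), 661–706.

[17] G. G. Lorentz, A problem of plane measure, *Amer. J. Math.*, 71 (1949), 417–426.

[18] L. Nirenberg, On elliptic partial differential equations, *Ann. Scuola Norm. Sup. Pisa (3)*, 13 (1959), 115–162.

[19] S. Petra and C. Schnörr, Average case recovery analysis of tomographic compressive sensing, arXiv:1208.5894.

[20] A. Rényi, On projections of probability distributions, *Acta Math. Acad. Sci. Hungar.*, 3 (1952), 131–142.
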